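# Stratified Monte Carlo for Deeply Nested Summations: The Optimal Rate at Polynomial Cost in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation scores, iterated kernel smoothers and many other learning computations are summations whose terms contain further summations. Holmes, Gray and Isbell approximate them by recursive stratified sampling, with an asymptotic relative error guarantee. We give a stratified method with a finite-sample guarantee. Its rate is set by the *width* $w$, the largest number of data points on which one summand depends, and not by the depth of nesting. If within-stratum deviations decay like $t^{-\beta}$ in the number $t$ of strata, with $\beta>0$, then relative error $\epsilon$ costs $O(\epsilon^{-2w/(w+2\beta)})$ summand evaluations in total. This rate is optimal. Without any decay the cost is $O(\epsilon^{-2}\log^{2w-2}(1/\epsilon))$. For fixed width, both bounds are polynomial in the number of summations and in a condition number, and neither involves the dataset size. Summands need only be Lipschitz in their inner sums.

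## 1 Introduction

Learning algorithms often average, over a dataset, a nonlinear function of other averages over that dataset. Holmes, Gray and Isbell [1] formalized this class of computations and proposed sampling recursively from tree-based strata. Their main theorem gives relative error $\epsilon$ with probability $1-\alpha$, provided the sample means have reached their normal limits. Their sample bound is of order $\epsilon^{-2}$ for one stage. Since each sample launches new inner approximations, the costs of the stages multiply.

Later work has followed two lines. Multilevel methods bring the total cost to $\epsilon^{-2}$, or nearly so, at any fixed depth, with constants that in general grow exponentially with the depth. Quadrature methods can go below $\epsilon^{-2}$, and have been developed for two stages joined by a smooth function. We obtain the optimal rate below $\epsilon^{-2}$ and polynomial dependence on depth together, without differentiability in the inner sums.

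Our main result is Theorem 3. Consider $s$ summations of depth $D$ and width $w$, stratified at rate $\beta>0$. With probability $1-\alpha$, our method attains relative error $\epsilon$ after

$$O\Big(s^wD^{2w}R^{\gamma}\big[\epsilon^{-\gamma}\log(2/\alpha)+\log\log(3R)\big]\Big),\qquad \gamma=\frac{2w}{w+2\beta}<2,$$

evaluations, counting all stages. The condition number $R$ is a coefficient of variation in which each summation is weighted by its influence on the output.

The contributions are an error bound in terms of within-stratum variances, valid for every dataset and stratification (Theorem 1); an implementation whose overhead is polynomial in the depth (Theorem 2); finite-sample relative error control (Theorem 3); and a lower bound matching the dependence on $\epsilon$ (Theorem 4).

## 2 Problem definition and previous work

Two examples show the range of the problem. The first is the kernel regression score studied in [1], and the second is repeated nonlinear smoothing:

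$$S_{KR}=\frac1n\sum_i\Big(y_i-\frac{\sum_{j\ne i}K(x_i-x_j)y_j}{\sum_{j\neq i}K(x_i-x_j)}\Big)^2,\qquad G_a(x)=\frac1n\sum_{y}f_a\big(x,y,G_{a-1}(x),G_{a-1}(y)\big).$$

The second can be nested to any depth, yet each of its summands is a function of just two data points.

In general, let $X$ be a dataset of $n$ points. A *program* consists of summations $a=1,\dots,s$:

$$G_a(x)=\frac1n\sum_{y\in X}F_a(x,y),\qquad x\in X^{p_a},\tag{1}$$

$$F_a(z)=f_a\Big(z,\big(G_b(z_\pi)\big)_{(b,\pi)\in\mathcal K_a}\Big),\qquad z\in X^{p_a+1}.\tag{2}$$

Each *call* $(b,\pi)\in\mathcal K_a$ names an earlier summation $b<a$ and a list $\pi$ of $p_b$ distinct coordinates of $z$. Values may lie in any Euclidean spaces. The last summation has $p_s=0$, and its value $G=G_s$ is the real number we want. The *width* is $w=\max_a(p_a+1)$. The *depth* $D$ is the largest number of summations in a chain of calls.

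The summations of [1] have this form: a sum over $k$-tuples is $k$ summations, a restricted index set is an indicator factor, and powers of $n$ are absorbed into the $f_a$. Programs also allow a summation to be shared by several callers.

We assume that, for all $z$ and $u$,

$$|f_a(z,u)-F_a(z)|\le\sum_{(b,\pi)\in\mathcal K_a}\lambda_{a,b,\pi}\,|u_{b,\pi}-G_b(z_\pi)|.\tag{3}$$

This holds whenever $f_a$ is Lipschitz in its inner sums. The *sensitivity* $\rho_a$ is the sum, over chains of calls from $s$ to $a$, of the product of the $\lambda$'s along the chain, with $\rho_s=1$. Cost is the total number of evaluations of the $f_a$.

We write $\mu$ for averaging over the last coordinate, $\|g\|^2$ for the average of $|g|^2$ over all arguments, and $\|g\|_*^2=E\|g\|^2$ for random $g$. For $k\in\mathbb N^p$, where $\mathbb N=\{0,1,\dots\}$, let $|k|=\sum_v k_v$.

**Previous work.** The multi-stage guarantees in [1] treat an approximated summand as centered on its true value, which is correct only in the limit. If an inner estimate $u$ is exactly $N(G_b,\sigma^2)$, the summand $(u-G_b)^2+c$ has mean $c+\sigma^2$, and outer sampling cannot remove the excess. Rainforth et al. [2] account for this bias. Their bound for plain recursive sampling with Lipschitz summands is $O(\epsilon^{-2D})$.

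Multilevel Monte Carlo [3] corrects the bias more cheaply. For fixed depth, Syed and Wang [4] obtain cost $O(\epsilon^{-2})$ under bounded second derivatives and high moments, and $O(\epsilon^{-2-\delta})$ under a Lipschitz condition. They note that their cost is exponential in the depth. Derandomized and truncated variants appear in [5, 6]. Beck, Jentzen and Kruse [7] obtain polynomial cost in depth for nonlinearities scaled by a time step.

Those papers let inner variables have laws that depend on the outer ones, which is more general than (1). Summing over a fixed dataset lets us share samples, as in random Bellman operators [8] and stochastic meshes [9]. Sharing alone is expensive, since $w$-fold tables on a sample of size $\epsilon^{-2}$ have $\epsilon^{-2w}$ entries.

Among methods that use regularity in the data, the closest is nested kernel quadrature [10]. For two stages of dimension $d$ and smoothness $\nu>d/2$, with a smooth outer function, it needs $\tilde O(\epsilon^{-2d/\nu})$ evaluations at i.i.d. points. We choose our points and obtain the exponent $2d/(d+\nu)$ for Hölder smoothness $\nu>0$, at width two and every depth. Nested quasi-Monte Carlo [11, 12, 13], including the sparse tensor method of [13], treats two-stage integrals under assumptions on mixed derivatives, which we do not make.

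Several of our ingredients are known. Interpolating accurate estimates from a few parameter values to many is the method of Heinrich and Sindambiwe [14]. Combining sample sizes over multi-indices comes from randomized Smolyak and multi-index methods [15, 16], and our index sets have the shape introduced by Griebel and Knapek [17]. The random interpolation is due to Ermakov and Zolotukhin [18], and averages of such interpolants are studied in [19]. What is new is a recursion built from these parts, together with a weighted error norm that each nonlinear stage enlarges by only a factor $1+O(1/D)$ beyond its Lipschitz constants.

## 3 Single-stage Monte Carlo

For $t=1,2,4,\dots$, fix a partition $\mathcal C(t)$ of $X$ into at most $t$ strata, such as one level of a $kd$-tree. Fix also a space $\Phi$ of real functions on $X$ that contains the constants and has dimension at most $r$. Let $\Pi(t)$ be the orthogonal projection onto the functions that agree on each stratum with a member of $\Phi$. When $r=1$, the quantity $\|g-\Pi(t)g\|^2$ is the usual within-stratum variance. Operators act componentwise on vector-valued functions.

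Let $q$ be the least power of two with $q\ge4wD$, and put

$$\theta=\frac{q+1}{q-1},\qquad \Pi^j=\Pi(q^j),\qquad \Pi^{-1}=0,\qquad \mathsf R^j=I-\Pi^{j-1}.$$

Since $q-1\geq 3wD$, we have $\theta^{wD}\le e^{2/3}<2$.

We first construct a sampled version of $\Pi^j$. On each stratum of $\mathcal C(q^j)$, let $\phi_1=1,\phi_2,\dots,\phi_m$ be a basis of the restrictions of $\Phi$, orthonormal under the uniform distribution on the stratum. Draw $(y_1,\dots,y_m)$ with density $\Delta^2/m!$ relative to independent uniform points, where $\Delta=\det[\phi_i(y_{i'})]$. Interpolate $g$ at these points by a combination of the $\phi_i$. On this stratum, $P^jg$ is the average of $2rq$ independent such interpolants. For $r=1$ it is simply a sample mean.

To estimate a sum, draw $P^j$ and then $8q^{j+1}$ further independent uniform points $y_i\in X$. Set

$$Q^jg=\mu P^jg+\frac1{8q^{j+1}}\sum_i(g-P^jg)(y_i).$$

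Both operators are linear and read at most $(2r^2+8)q^{j+1}$ values of $g$.

**Lemma 1.** *For every $g$, we have $EP^jg=\Pi^jg$ and $EQ^jg=\mu g$. Moreover,*

$$\|(P^j-\Pi^j)g\|_*^2\le\frac{\|\mathsf R^{j+1}g\|^2}{2q},\qquad \|(Q^j-\mu)g\|_*^2\le\frac{\|\mathsf R^{j+1}g\|^2}{4q^{j+1}}.$$

*Proof.* It suffices to treat real $g$. For independent uniform points in one stratum, the Cauchy–Binet formula gives

$$E\,\det[u_i(y_{i'})]\det[u'_i(y_{i'})]=m!\det[\langle u_i,u'_{i'}\rangle].$$

In particular, $\Delta^2/m!$ is a density. Interpolation reproduces $\Pi^jg$, so consider $h=g-\Pi^jg$. By Cramer's rule its interpolant has coefficients $c_i=\Delta_i/\Delta$, where $\Delta_i$ has $h$ in place of $\phi_i$.

Since $h$ is orthogonal to every $\phi_i$, the formula applied to $\Delta_i\Delta$ gives $Ec_i=0$. Applied to $\Delta_i^2$, it shows that $Ec_i^2$ is at most the mean square of $h$ on the stratum. Summing over the at most $r$ coefficients, averaging $2rq$ copies, and combining strata proves the claims for $P^j$.

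Given $P^j$, the estimate $Q^jg$ is unbiased with variance at most $\|g-P^jg\|^2/(8q^{j+1})$. Finally, $E\|g-P^jg\|^2=\|h\|^2+\|(P^j-\Pi^j)g\|_*^2\le2\|h\|^2$. □

By conditioning and averaging, Lemma 1 also applies when an operator acts on one coordinate of a random function of several variables, provided the function is independent of the operator.

An inner sum is needed at many values of its arguments. We will have estimates $A_0,A_1,\dots$ of it, where $A_l$ becomes cheaper and less accurate as $l$ grows. The following *transfer* lets each estimate benefit from the more accurate ones:

$$U_0=A_0,\qquad U_l=A_l+P^{l-1}(U_{l-1}-A_l).\tag{4}$$

The transfer is linear, and it leaves the sequence unchanged if all the $A_l$ are equal.

**Lemma 2.** *Let $A_0,\dots,A_L$ be random functions on $X^p$. Let $P^0,\dots,P^{L-1}$ act on one fixed coordinate and be independent of each other and of $(A_l)$. With $\mathsf R^l$ acting on that coordinate,*

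$$\sum_{l=0}^Lq^{-l}\|U_l\|_*^2\le\theta\sum_{l=0}^Lq^{-l}\|\mathsf R^lA_l\|_*^2 .$$

*Proof.* For $l\ge1$, write

$$U_l=\mathsf R^lA_l+\Pi^{l-1}U_{l-1}+(P^{l-1}-\Pi^{l-1})(U_{l-1}-A_l).$$

The first two terms are orthogonal. The third is centered given $A_l$ and $U_{l-1}$, which are independent of $P^{l-1}$. Lemma 1 gives

$$\|U_l\|_*^2\le\|\mathsf R^lA_l\|_*^2+\|\Pi^{l-1}U_{l-1}\|_*^2+\frac1q\big(\|\mathsf R^lU_{l-1}\|_*^2+\|\mathsf R^lA_l\|_*^2\big)\le\Big(1+\frac1q\Big)\|\mathsf R^lA_l\|_*^2+\|U_{l-1}\|_*^2 .$$

Hence $\|U_l\|_*^2\le(1+1/q)\sum_{k\le l}\|\mathsf R^kA_k\|_*^2$. Multiply by $q^{-l}$, sum over $l$, and use $\sum_{l\ge k}q^{-l}=q^{-k}/(1-1/q)$. □

The factor $\theta$ must be close to one. A fixed constant larger than one would be paid at every stage and would make the final bound exponential in $D$.

## 4 Multi-stage Monte Carlo

Each argument of each summand now receives its own level. Let $\Lambda\subset\mathbb N^w$ be finite, nonempty, and closed under permuting and decreasing coordinates. For $p\le w$, let $\Lambda_p$ consist of the $l\in\mathbb N^p$ that lie in $\Lambda$ when padded with zeros. For $p<w$ and $l\in\Lambda_p$, let $J(l)=\max\{j:(l,j)\in\Lambda_{p+1}\}$.

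Algorithm 1 builds an estimate $U_{a,l}$ of $G_a$ for each $l\in\Lambda_{p_a}$. We regard these estimates as functions on all of $X^{p_a}$. Theorem 2 shows that few of their values need to be computed.

---

**Algorithm 1** Stratified approximation for nested summations.

**Nested-Approx**($\Lambda$)

1. For every summation $a$ and every level $j$ occurring in $\Lambda$, draw a copy $Q_a^j$ of $Q^j$ and copies $P^j_{a,1},\dots,P^j_{a,p_a}$ of $P^j$, all independently. Put $Q_a^{-1}=0$.
2. For $a=1,\dots,s$:
   - For $k\in\Lambda_{p_a+1}$, set $\hat F_{a,k}(z)=f_a\big(z,(U_{b,k_\pi}(z_\pi))_{(b,\pi)\in\mathcal K_a}\big)$.
   - For $l\in\Lambda_{p_a}$, set $A_{a,l}=\sum_{j=0}^{J(l)}(Q_a^j-Q_a^{j-1})\hat F_{a,(l,j)}$, where $Q_a^j$ acts on the last coordinate.
   - Set $U_a=T_1\cdots T_{p_a}A_a$. Here $T_v$ is the transfer (4) along the index $l_v$, with the other indices fixed, using $P^j_{a,v}$ on coordinate $v$.
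3. Return the single number $\hat G=U_s$.

---

The error is governed by the variation that remains after stratifying each argument. Let $\mathsf R_k$ apply $\mathsf R^{k_v}$ to coordinate $v$ for every $v$, and define

$$\tau_a^2=\sum_{k\in\mathbb N^{p_a+1}\setminus\Lambda_{p_a+1}}q^{-|k|}\,\|\mathsf R_kF_a\|^2 .\tag{5}$$

This quantity involves only the exact summand $F_a$.

**Theorem 1.** *For every dataset, every stratification and every program satisfying (3), Algorithm 1 obeys*

$$\big(E|\hat G-G|^2\big)^{1/2}\le\sum_{a=1}^s\rho_a\tau_a .$$

*Proof.* We track the weighted error

$$\mathcal E_a^2=\sum_{l\in\Lambda_{p_a}}q^{-|l|}\|U_{a,l}-G_a\|_*^2 .$$

Thus $\mathcal E_s$ is the quantity to be bounded. Fix $a$, write $p=p_a$, and drop the subscript $a$ from $U,A,\hat F$ and $Q$.

We begin with the transfers. They are linear and preserve families that do not depend on $l$, so $U-G_a=T_1\cdots T_p(A-G_a)$. The operators in $T_1$ are independent of $T_2\cdots T_p(A-G_a)$. With the other indices fixed, $l_1$ ranges over an initial segment of $\mathbb N$, so Lemma 2 applies. It removes $T_1$ at the price of a factor $\theta$ and inserts $\mathsf R^{l_1}$ on the first coordinate. This insertion commutes with $T_2,\dots,T_p$, which involve other coordinates and other indices. Repeating the step gives

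$$\mathcal E_a^2\le\theta^{p}\sum_{l\in\Lambda_p}q^{-|l|}\|\mathsf R_l(A_l-G_a)\|_*^2 .\tag{6}$$

Next fix $l$ and write $J=J(l)$. Put $e_{l,j}=\hat F_{(l,j)}-F_a$ for $j\le J$, and $e_{l,J+1}=0$. Summation by parts splits the error into new sampling error and inherited error:

$$A_l-G_a=(Q^J-\mu)F_a+H_l,\qquad H_l=\mu e_{l,0}+\sum_{j=0}^J(Q^j-\mu)(e_{l,j}-e_{l,j+1}).$$

For the new error, $\mathsf R_l$ commutes with $Q^J-\mu$, so Lemma 1 gives

$$q^{-|l|}\|\mathsf R_l(Q^J-\mu)F_a\|_*^2\le\tfrac14q^{-|l|-J-1}\|\mathsf R_{(l,J+1)}F_a\|^2 .$$

The indices $(l,J(l)+1)$ are distinct and lie outside $\Lambda_{p+1}$. These terms therefore sum to at most $\tau_a^2/4$.

For the inherited error, condition on the operators of the summations $b<a$. This fixes every $e_{l,j}$, and the terms of the sum over $j$ are then independent and centered. By Lemma 1,

$$\|H_l\|_*^2\le\|e_{l,0}\|_*^2+\sum_{j=0}^J\frac{\|e_{l,j}\|_*^2+\|e_{l,j+1}\|_*^2}{2q^{j+1}}\le\theta\sum_{j=0}^Jq^{-j}\|e_{l,j}\|_*^2 .$$

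Indeed, the coefficient of $\|e_{l,0}\|_*^2$ in the middle expression is $1+1/(2q)$, and that of $\|e_{l,j}\|_*^2$ is at most $q^{-j}$ for $j\ge1$. Since $\mathsf R_l$ is a contraction, (6) and Minkowski's inequality yield

$$\mathcal E_a\le\theta^{w/2}\Big[\frac{\tau_a}2+\Big(\sum_{k\in\Lambda_{p+1}}q^{-|k|}\|e_k\|_*^2\Big)^{1/2}\Big].\tag{7}$$

The coordinates of a call are distinct, so $z_\pi$ is uniform when $z$ is. Thus (3) implies

$$\|e_k\|_*\le\sum_{(b,\pi)\in\mathcal K_a}\lambda_{a,b,\pi}\|U_{b,k_\pi}-G_b\|_* .$$

Here $k_\pi\in\Lambda_{p_b}$. Summing the weights over the entries of $k$ outside $\pi$ shows that

$$\sum_{k\in\Lambda_{p+1}}q^{-|k|}\|U_{b,k_\pi}-G_b\|_*^2\le(1-1/q)^{-w}\mathcal E_b^2\le\theta^w\mathcal E_b^2 .$$

Another use of Minkowski's inequality in (7) gives

$$\mathcal E_a\le\theta^w\Big[\frac{\tau_a}2+\sum_{(b,\pi)\in\mathcal K_a}\lambda_{a,b,\pi}\,\mathcal E_b\Big].$$

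Expand this inequality starting from $a=s$. Each chain has at most $D$ summations and $\theta^{wD}<2$, which proves the theorem. □

The bound includes the bias. Each stage contributes its own stratified sampling error multiplied by its sensitivity, and nesting introduces no further factor.

**Sample Complexity.** Let $M(\Lambda)=\sum_{k\in\Lambda}q^{|k|}$. Through Section 5, constants in $O(\cdot)$ depend only on $w$, $r$ and the rate $\beta$ defined below.

**Theorem 2.** *The output of Algorithm 1 can be computed with $O(s^wD^wM(\Lambda))$ summand evaluations. Given the partitions, and after $O(n)$ preprocessing per level that evaluates no summand, the expected number of other operations has the same bound. Here vector operations have unit cost, and an evaluation includes reading its arguments.*

*Proof.* Let $Z^j$ contain all points drawn by operators of level at most $j$, so that $|Z^j|=O(sq^{j+1})$. Put $Z^l=\prod_vZ^{l_v}$. Tabulate $A_{a,l}$, $U_{a,l}$ and the intermediate transfers on $Z^l$ only. Tabulate $\hat F_{a,(l,j)}(x,y)$ only for $x\in Z^l$ and for the points $y$ read by $Q_a^j$ or $Q_a^{j-1}$.

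These tables suffice to compute one another. An argument $z$ of $\hat F_{a,k}$ lies in $Z^k$, so $z_\pi\in Z^{k_\pi}$. The transfer $T_v$ at index $l$ replaces coordinate $v$ by a point of $Z^{l_v-1}$. The resulting tuple lies both in $Z^l$ and in the table whose $v$th index is one smaller.

The table of $\hat F_{a,k}$ has $O(s^{w-1}q^{w+|k|})$ entries. Summing over $a$ and $k$, and using $q<8wD$, gives the evaluation count.

For the other operations, apply $P^j$ by first forming the at most $r$ coefficients on each stratum, once for each setting of the other coordinates. Each output then costs $O(r)$, and $\mu P^jg$ is a weighted sum of the first coefficients. This work is linear in the bounds on the table sizes.

Preprocessing stores stratum labels, basis values, and an alias table for the density $\ell/m$ on each stratum, where $\ell=\sum_i\phi_i^2$. To draw interpolation points, propose $m$ independent points from this density and accept with probability $\Delta^2/\prod_i\ell(y_i)$. This ratio is at most one by Hadamard's inequality. Accepted points have the required law, and the acceptance probability is $m!/m^m$. □

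## 5 Variance Reduction

**Stratification.** We say that the program is *stratified at rate* $\beta\ge0$ if, for every $a$, every $t$, and $\Pi(t)$ acting on any one coordinate,

$$\|F_a-\Pi(t)F_a\|\le B_a\,t^{-\beta}.\tag{8}$$

Put $B=\sum_a\rho_aB_a$. Rate $\beta=0$ always holds, with $B_a$ the standard deviation of $F_a$. It needs only one stratum and no preprocessing.

Positive rates follow from regularity in the data points. Suppose $X\subset[0,1]^d$ and that $F_a$, in each variable separately, extends to a function on the cube with uniformly bounded Hölder norm of order $\nu$. Here $\nu=1$ means Lipschitz. Take $\Phi$ to be the polynomials of degree less than $\nu$, and partition by dyadic cubes of side $2^{-\lfloor(\log_2t)/d\rfloor}\le2t^{-1/d}$. Taylor's theorem gives (8) with $\beta=\nu/d$, however the data are distributed.

To balance error against cost, write $h(k)=\max_vk_v$ and, for $N\ge1$, choose

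$$\Lambda(N)=\{k\in\mathbb N^w:\ q^{|k|+\beta h(k)}\le N^{1+\beta/w}\}.$$

**Lemma 3.** *Let $L_N=1$ if $\beta>0$, and $L_N=\log^{w-1}(2N)$ if $\beta=0$. Then*

$$M(\Lambda(N))=O(NL_N),\qquad\sum_{k\notin\Lambda(N)}q^{-|k|-2\beta h(k)}=O(N^{-1-2\beta/w}L_N).$$

*Proof.* The map $k\mapsto k\log_2q$ identifies both sums with sub-sums of those for $q=2$. We may therefore take $q=2$.

If $\beta=0$, the first bound holds because at most $(i+1)^{w-1}$ indices have $|k|=i$.

If $\beta>0$, put $H=(\log_2N)/w$ and $\kappa=\beta/(2w+2\beta)$. Indices with $h(k)\le H$ contribute at most $2^wN$. For an integer $i\ge0$, an index in $\Lambda(N)$ with $H+i<h(k)\le H+i+1$ has $|k|\le wH-\beta i$. Such indices contribute at most

$$2^{(1-\kappa)(wH-\beta i)}\sum_{h(k)\le H+i+1}2^{\kappa|k|}=O\big(2^{(1-\kappa)(wH-\beta i)+\kappa w(H+i)}\big)=O(N2^{-\beta i/2}).$$

Summing over $i$ proves the first bound.

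For the second bound, a term with $k\in\Lambda(2^{i+1}N)\setminus\Lambda(2^iN)$ is at most $2^{|k|}(2^iN)^{-2-2\beta/w}$. Apply the first bound to $\Lambda(2^{i+1}N)$ and sum over $i\ge0$. □

Let $\gamma=2w/(w+2\beta)$, so that $\beta\gamma<w$. For $x\ge1$ define

$$\Psi(x)=\begin{cases}x^\gamma,&\beta>0,\\ x^2\log^{2w-2}(2x),&\beta=0.\end{cases}$$

**Corollary 2.1.** *Under (3) and (8), Algorithm 1 attains root mean square error at most $\eta$ with $O\big(s^wD^{w+\beta\gamma}\,\Psi(1+B/\eta)\big)$ evaluations.*

*Proof.* Every index in (5) is nonzero. The factors of $\mathsf R_k$ are commuting contractions, so keeping only one with the largest level gives $\|\mathsf R_kF_a\|\le B_aq^{\beta-\beta h(k)}$. By Theorem 1 and Lemma 3, the error with index set $\Lambda(N)$ is $O(Bq^\beta N^{-1/\gamma}L_N^{1/2})$.

Let $x=1+B/\eta$ and let $C$ be a large constant. Take $N=C(q^\beta x)^\gamma$ if $\beta>0$, and $N=Cx^2\log^{w-1}(2x)$ if $\beta=0$. Theorem 2 and Lemma 3 give the cost. □

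**Relative Error.** The remaining unknown is the size of $G$. We locate it with a pilot phase, in the spirit of [20], and raise the confidence by the standard median argument.

---

**Algorithm 2** Relative error control for nested summations.

**Median**($\eta,\delta$): Return the median of independent runs of Algorithm 1, each with root mean square error at most $\eta/2$. The number of runs is the least odd integer at least $8\log(1/\delta)$.

**Rel-Approx**($\epsilon,\alpha$)

1. For $i=1,2,\dots$, set $\eta_i=2^{-i}B$ and $Y_i=\textbf{Median}\big(\eta_i,\alpha/(2i(i+1))\big)$. Stop when $|Y_i|\ge2\eta_i$.
2. Return $\textbf{Median}\big(\epsilon(|Y_i|-\eta_i),\alpha/2\big)$.

---

**Theorem 3.** *Suppose (3) and (8) hold, with $\beta$ and $B>0$ known. Let $G\ne0$, $R=1+B/|G|$ and $\epsilon,\alpha\in(0,1)$. With probability at least $1-\alpha$, Algorithm 2 has relative error at most $\epsilon$ and uses*

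$$O\Big(s^wD^{w+\beta\gamma}\big[\Psi(R/\epsilon)\log(2/\alpha)+\Psi(R)\log\log(3R)\big]\Big)$$

*summand evaluations in total.*

*Proof.* By Chebyshev's inequality, each run within **Median**($\eta,\delta$) errs by more than $\eta$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta$. The failure probabilities in Algorithm 2 sum to at most $\alpha$. Assume that no call fails.

The loop stops no later than the first $i$ with $3\eta_i\le|G|$, so its last index satisfies $2^i\le6R$. At that index,

$$|Y_i|-\eta_i\le|G|\le|Y_i|+\eta_i\le3(|Y_i|-\eta_i).$$

The final tolerance therefore lies between $\epsilon|G|/3$ and $\epsilon|G|$. This proves the error claim and, by Corollary 2.1, gives the first term of the cost.

Apart from the factor $s^wD^{w+\beta\gamma}$, round $j$ of the loop costs $O(\Psi(2^j)\log(2j(j+1)/\alpha))$. Since $\Psi(2^j)$ grows geometrically, all rounds together cost $O(\Psi(R)[\log(2/\alpha)+\log\log(3R)])$. □

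The exponent of $\epsilon$ is free of $D$, and so is the exponent of the logarithm when $\beta=0$. The overhead from nesting is polynomial. If the $\lambda$'s of each summation add up to at most $1+c/D$, then every $\rho_a\le e^c$ and $B\le e^c\sum_aB_a$. For programs that amplify perturbations at every stage, $R$ itself can be exponential in $D$.

The known bound $B$ takes the place of the normality hypothesis in [1]. Some prior bound is unavoidable, because a single unseen term could otherwise dominate the sum.

**Optimality.** For $\beta>0$, no algorithm improves the dependence on $\epsilon$, even on programs with no nonlinearity. The proof adapts Bakhvalov's argument [21] to datasets. By a *median-split tree* we mean nested partitions in which $\mathcal C(t)$ has $t$ strata of sizes $\lfloor n/t\rfloor$ or $\lceil n/t\rceil$ whenever $t\le n$.

**Theorem 4.** *Fix $w\ge1$ and $\beta\ge0$, and let $\epsilon$ be sufficiently small. Take any dataset with $n\ge\epsilon^{-\gamma/w}$, stratified by a median-split tree. Consider the programs of width $w$ with $s=D=w$, all $\lambda$'s and $B_a$'s equal to one, and $G\in[1/4,3/4]$. Suppose a randomized algorithm, on each such program, halts within $N$ evaluations and has relative error at most $\epsilon$ with probability at least $2/3$. Then $N=\Omega(\epsilon^{-\gamma})$.*

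*Proof.* Let $t$ be the largest power of two with $2^{-w-5}t^{-w/\gamma}\ge\epsilon$. Then $t\le n$ and $t^w=\Omega(\epsilon^{-\gamma})$, and for small $\epsilon$ we have $t^w\ge32$. Give each of the $t^w$ products $C$ of strata of $\mathcal C(t)$ an independent random sign $\xi_C$, and set

$$f_1=\frac12+\frac{t^{-\beta}}4\sum_C\xi_C\mathbf 1_C .$$

Let the remaining summations average out the other coordinates, with $f_a(z,u)=u$. Each $F_a$ is constant on products of strata of $\mathcal C(t)$ and lies within $t^{-\beta}/4$ of $1/2$. Thus (8) holds for both finer and coarser partitions, and $G\in[1/4,3/4]$. Every sign enters $G$ with coefficient at least $c_0=t^{-\beta}(2t)^{-w}/4$.

Suppose $N\le t^w/2$, and stop the algorithm after $N$ evaluations. Each evaluation reveals at most one sign. Given the algorithm's randomness and the revealed signs, some $m\ge t^w/2\ge16$ signs remain independent and uniform.

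Erdős [22] proved that a sum of $m$ independent uniform signs, with coefficients at least $c_0$, lies in a given open interval of length $2c_0$ with probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$. A closed interval of radius $c_0\sqrt m/4$ is covered by at most $\sqrt m/4+1$ such intervals. It therefore contains $G$ with conditional probability at most $1/2$.

This radius is at least $2^{-w-5}t^{-\beta-w/2}\ge\epsilon\ge\epsilon|G|$. The average success probability is thus at most $1/2$, a contradiction. □

## 6 Applications

We return to the two examples of Section 2. The statements here follow from the theorems; we report no experiments.

**Kernel Regression.** Let the points $(x_i,y_i)$ lie in $[0,1]^d$, with $n\geq 2$, and let $K\ge0$ be Lipschitz. Suppose every leave-one-out mean kernel weight is at least $b>0$. Take $G_1(x,y)$ to be the average of the vector $(K(x-x_j)y_j,\,K(x-x_j))$ over all $j$, and put

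$$f_2\big((x,y),u\big)=\Big(y-\operatorname{clip}_{[0,1]}\frac{nu_1-K(0)y}{\max\{nu_2-K(0),\,(n-1)b\}}\Big)^2 .$$

Then $G_2=S_{KR}$, and (3) holds with $\lambda=O(1/b)$. Both $F_1$ and $F_2$ are Lipschitz in the data, with constants that depend on $K$, $d$ and $b$ but not on $n$. Theorem 3 applies with $w=2$ and $\beta=1/d$, giving cost of order $\epsilon^{-2d/(d+1)}$. For four-dimensional data, as in the regression experiment of [1], this is $\epsilon^{-8/5}$ for both stages together.

**Deep Smoothing.** Consider $D-1$ rounds of the second example followed by a final average. This describes, for instance, nonlinear label propagation with vector-valued labels. Suppose each summand has standard deviation at most one, and that its Lipschitz constants in the inner sums add up to at most $1+c/D$ for a fixed $c$.

Then $B\le e^cD$ at rate $\beta=0$, and Corollary 2.1 gives root mean square error $\eta\le1$ with

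$$O\big(D^6\eta^{-2}\log^2(2D/\eta)\big)$$

evaluations, in any dimension. Exact tabulation costs order $Dn^2$, and the recursion of [1] costs exponentially in $D$.

If the $f_a$ are also 1-Lipschitz in $x,y\in[0,1]^d$, induction on $a$ shows that every $F_a$ is $O(D)$-Lipschitz. The cost then becomes $\mathrm{poly}(D)\,\eta^{-2d/(d+1)}$, which has the same exponent as a single double sum.

## 7 Conclusion

For nested summations over a dataset, the rate of Monte Carlo approximation is determined by the width and by how quickly stratification removes variance. Depth enters through a polynomial overhead and through the program's own sensitivity. The guarantee holds at finite sample sizes, and its dependence on $\epsilon$ is optimal up to constants for every $\beta>0$.

We have not shown that the powers of $s$ and $D$, the factor $\log(2/\alpha)$, or the logarithms at $\beta=0$ are optimal. The constants grow quickly with the width, and Algorithm 2 needs a bound on $B$. Estimating the variances in (5) during the run would be a natural step toward a practical method.
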